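\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bbm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cV}{{\cal V}}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}
\def\IND{\mathbbm{1}}

\begin{document}
\title{\bf A Converse to the Small-Ball Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The small-ball method bounds empirical means from below by passing to smaller functions that concentrate. We prove that this device is universal. For every class of integrable functions, every distribution, every sample size and every confidence level, the uniform one-sided deviation of the empirical mean agrees, up to absolute constants, with the best bound obtainable from the Rademacher averages of point-wise minorants.

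This follows from a decomposition theorem for one-sided empirical processes. It identifies the optimal remainder in the inequality on which the analysis of Empirical Risk Minimization rests, with no boundedness, moment, convexity or small-ball assumption.

For convex classes we show that even an isomorphic small-ball estimate forces the existence of concentrating minorants. Without convexity this is false.
\end{abstract}

\section{Introduction} \label{sec:intro}
This article determines how far the empirical means of a class of functions can fall below their true means.

Let $X_1,\dots,X_N$ be independent points with law $\mu$ on a space $\Omega$, and write $Pg=\int g\,d\mu$ and $P_Ng=N^{-1}\sum_{i} g(X_i)$. In a learning problem each point is an input--output pair, each $f$ in a class $\cF$ has a loss function $\ell_f$, and $f^*$ minimizes $P\ell_f$ in $\cF$. Put $\cL_f=\ell_f-\ell_{f^*}$. Empirical Risk Minimization (ERM) returns some $\hat f$ with $P_N\cL_{\hat f}\le 0$. Thus an inequality of the form
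\begin{equation} \label{eq:basic}
(1-\eta)P\cL_f \le P_N\cL_f+Z \qquad \text{for every } f\in\cF
\end{equation}
bounds the excess risk of $\hat f$ by $Z/(1-\eta)$. For the squared loss in a convex class, it bounds $\|\hat f-f^*\|_{L_2}^2$ as well.

The classical route to \eqref{eq:basic} is two-sided concentration \cite{BBM}, which fails for heavy-tailed losses. Mendelson \cite{Men} observed that \eqref{eq:basic} is one-sided and may survive that failure. The heart of his argument is the following estimate (see also \cite{KM}). Throughout, $(\eps_i)$ are independent random signs, independent of the sample.

\begin{Theorem}[{\cite[Theorem 5.4]{Men}}] \label{thm:Men}
Let ${\cal H}$ be a subset of the unit sphere of $L_2(\mu)$, let $\tau>0$, and suppose that $Q=\inf_{f\in{\cal H}}\mu(|f|\ge2\tau)>0$. If $\E\sup_{f\in{\cal H}}|N^{-1}\sum_i\eps_if(X_i)|\le\tau Q/16$, then with probability at least $1-2\exp(-NQ^2/2)$, each $f\in{\cal H}$ satisfies $|f(X_i)|\ge\tau$ for at least $NQ/4$ indices $i$.
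\end{Theorem}

\subsection{What Theorem \ref{thm:Men} leaves open}
Mendelson asked whether the resulting theory is optimal \cite[Section 3.2]{Men}. Behind this lies a more basic question: what is necessary and sufficient for a uniform lower bound on empirical means? Three lines of work come close to it.

\begin{description}
\item{1.} {\bf Sufficient conditions.} The method has been extended to almost isometric bounds and to classes without a uniform small-ball property \cite{Oli,MenExt}. In the other direction, the small-ball property together with a small gaussian width does not suffice \cite{FXZT,Zhao}. Neither kind of result describes a given class under a given distribution.

\item{2.} {\bf The two-sided theory.} Building on the solution of the Bernoulli conjecture \cite{BL}, Bednorz and Martynek \cite{BM} proved Talagrand's conjecture that $\E\sup_g|P_Ng-Pg|$ is always explained by chaining together with a part that involves no cancellation (see also \cite{Tal}). This concerns the two-sided deviation, which may be infinite in the situations for which the small-ball method was designed.

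\item{3.} {\bf An asymptotic converse.} For uniformly bounded classes, Vapnik and Chervonenkis \cite{VC} showed that $\sup_g(Pg-P_Ng)$ tends to zero exactly when the class can be approximated from below by classes of small entropy per sample point. Their theorem gives no rate and does not cover unbounded functions.
\end{description}

Theorem \ref{thm:main} below answers the question up to absolute constants, at every sample size and for every class of integrable functions.

\section{Towards a one-sided theory}
\subsection{Passing to minorants}
The proof of Theorem \ref{thm:Men} replaces $\IND_{\{|f|\ge\tau\}}$ by a smaller Lipschitz function of $f$, and then symmetrizes. In general, if $h\le g$ point-wise, then
\begin{equation} \label{eq:minorant}
Pg-P_Ng\le P(g-h)+(Ph-P_Nh).
\end{equation}
One pays for the discarded mass, and in return only $h$ has to concentrate.

Truncating the values of $g$ is not always enough. Let $\mu$ be uniform on a very large finite set, let $B$ be half of that set, and consider the functions $g_A=\IND_{B\cup A}$ with $|A|\le N$. Their uniform two-sided deviation is about $1/2$, since $A$ may contain the sample. Every function of $g_A$ is affine in $g_A$, so truncation only rescales the class. Yet the minorant $\IND_B$ shows that the one-sided deviation is $O(N^{-1/2})$. We shall therefore allow arbitrary minorants.

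\subsection{Two quantities}
To treat all confidence levels at once, fix an integer $m\ge1$. For a nonnegative random variable $Z$ with independent copies $Z_1,\dots,Z_m$, set
$$
\E_mZ=\E\max_{j\le m}Z_j .
$$
Then $\E_1=\E$, and $Pr(Z>2\E_mZ)\le1/m$ because $(1-1/m)^m<1/2$. Up to absolute constants, $\E_mZ$ is the average of $Z$ over its worst event of probability $1/m$.

Localization is expressed by an offset, as in \cite{LRS}. Let $\cG\subset L_1(\mu)$ contain $0$, and let $b:\cG\to[0,\infty)$ satisfy $b(0)=0$. Write
$$
R_Nh=\frac1N\sum_{i=1}^N\eps_i\bigl(h(X_i)-Ph\bigr).
$$

\begin{Definition}
The one-sided deviation of $\cG$ is
$$
\cS(b)=\E_m\sup_{g\in\cG}\bigl(Pg-P_Ng-b(g)\bigr).
$$
The minorant complexity of $\cG$ is
$$
\cM(b)=\inf\Bigl\{\sup_{g\in\cG}\bigl(P(g-h_g)-b(g)\bigr)+\E_m\sup_{g\in\cG}\bigl(|R_Nh_g|-b(g)\bigr)\Bigr\},
$$
where the infimum is over all choices of integrable functions $h_g\le g$.
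\end{Definition}

By \eqref{eq:minorant} and the usual symmetrization inequality, applied to $mN$ independent points,
\begin{equation} \label{eq:easy}
\cS(3b)\le2\cM(b).
\end{equation}
This is the small-ball method in its most general form. Our task is to reverse it.

To avoid questions of measurability, $\Omega$ is a standard Borel space and $\cG$ is countable. Convex classes, and their intersections with $L_2$ balls, are assumed to have countable subsets that are dense for point-wise convergence.

\section{The main result}
Let $G$ be the isonormal gaussian process on $L_2(\mu)$.

\begin{Theorem} \label{thm:main}
There is an absolute constant $C$ such that, for all $\mu$, $\cG$, $b$, $N$ and $m$ as above,
\begin{equation} \label{eq:main}
\tfrac12\,\cS(3b)\le\cM(b)\le C\,\cS(b/C).
\end{equation}
Moreover, if $S=\cS(b)$ is finite, then each $g\in\cG$ can be written as
$$
g=Pg+u_g+p_g-w_g, \qquad u_g\in L_2(\mu), \quad p_g,w_g\ge0,
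$$
in such a way that
\begin{description}
\item{(a)} $\E_m\sup_g\bigl(|R_Nu_g|-Cb(g)\bigr)\le CS$ and $\E_m\sup_g\bigl(N^{-1/2}|G(u_g)|-Cb(g)\bigr)\le CS$;
\item{(b)} $P(p_g+w_g)\le C(S+b(g))$ for every $g\in\cG$;
\item{(c)} $\E_m\sup_g\bigl(P_Nw_g-Cb(g)\bigr)\le CS$.
\end{description}
\end{Theorem}
The proof is given in Section \ref{sec:proof}.

Every uniform lower bound therefore has three ingredients. The part $u_g$ fluctuates at the gaussian rate. The part $w_g$ is small on the sample without any cancellation. The part $p_g$ has a small mean and may be arbitrarily large on the sample, but its sign is favourable. The minorant is $h_g=g-p_g$, and it satisfies a {\it two-sided} estimate at the same confidence level as the original one-sided estimate.

To apply this to ERM, take $\cG=\{\cL_f:f\in\cF\}$ and $b_\eta(\cL_f)=\eta P\cL_f$. The smallest $Z$ in \eqref{eq:basic} then satisfies $\E_mZ=\cS(b_\eta)$, and \eqref{eq:main} gives the following.

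\begin{Corollary} \label{cor:ERM}
Consider any learning problem in which $f^*$ exists and the excess losses are integrable, and let $\eta\ge0$.
\begin{description}
\item{1.} With probability at least $1-1/m$, every $f\in\cF$ satisfies
$$
(1-3\eta)P\cL_f\le P_N\cL_f+4\cM(b_\eta).
$$
\item{2.} If \eqref{eq:basic} holds almost surely for some random variable $Z$, then $\cM(b_{C\eta})\le C\,\E_mZ$.
\end{description}
\end{Corollary}
Thus no argument of any kind can produce a better remainder in \eqref{eq:basic} than minorants and symmetrization do, apart from absolute constants in $\eta$ and in $\E_mZ$.

\subsection{Isomorphic estimates in convex classes}
Because of the constant in front of $\eta$, Corollary \ref{cor:ERM} is informative when $\eta$ is below an absolute constant. Theorem \ref{thm:Men} also operates in a different regime, where the sample retains only a small proportion of the mean. Its conclusion is equivalent, up to the values of the constants, to
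\begin{equation} \label{eq:iso}
P_N\min\{f^2,\|f\|_{L_2}^2\}\ge\kappa\|f\|_{L_2}^2 .
\end{equation}
For the class $\cK=\cF-\cF$ with $\cF$ convex, there is a converse in this regime as well.

\begin{Theorem} \label{thm:convex}
Let $0<\kappa,\theta<1$ and $B^2=72/\kappa$. There is a constant $C_1=C_1(\kappa,\theta)$ with the following property. Let $\cK\subset L_2(\mu)$ be convex and centrally symmetric, and let $r>0$. Suppose that, with probability at least $1/2$, \eqref{eq:iso} holds for all $f\in\cK$ with $\|f\|_{L_2}\ge r$.

If $R\ge C_1r$ and $n\ge C_1N$, then the functions $f\in\cK$ of norm $R$ have minorants $0\le h_f\le\min\{f^2,B^2R^2\}$ that satisfy
$$
\inf_fPh_f\ge\frac{\kappa R^2}{256} \qquad\text{and}\qquad \E\sup_f|P_nh_f-Ph_f|\le\theta R^2 .
$$
If $\|f\|_{L_p}\le L\|f\|_{L_2}$ on $\cK$ for some $p>2$, then \eqref{eq:iso} may be replaced by $P_Nf^2\ge\kappa\|f\|_{L_2}^2$, with $B$ and $C_1$ depending also on $p$ and $L$.
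\end{Theorem}
The proof is given in Section \ref{sec:add}. For $\theta=\kappa/1024$, the conclusion returns the hypothesis, by Markov's inequality and homogeneity, with $(n,R,\kappa/512B^2)$ in place of $(N,r,\kappa)$. The two statements are thus equivalent up to constants.

Under $L_p$--$L_2$ equivalence, the hypothesis is forced by the existence of {\it any} stable procedure. Suppose that for half of the samples some procedure $\tilde f$, given the labels $f_0(X_i)+e_i$, satisfies
$$
\|\tilde f-f_0\|_{L_2}\le A\Bigl(\frac1N\sum_ie_i^2\Bigr)^{1/2}+r
$$
for all $f_0\in\cF$ and $e\in\R^N$. The labels $f(X_i)$ can be read as exact labels of $f$ or as perturbed labels of $f'$. Hence $P_N(f-f')^2\ge\|f-f'\|_{L_2}^2/4A^2$ whenever $\|f-f'\|_{L_2}\ge4r$.

\subsection{Is convexity needed in Theorem \ref{thm:convex}?}
It is. Let $q$ be a large prime and let $d$ be even. Let $\mu$ be uniform on the disjoint union of two copies $\Omega_1,\Omega_2$ of $\mathbb{F}_q^d$. For each subspace $E$ of dimension $d/2$, let $g_E$ vanish on $E\subset\Omega_1$ and on $E^\perp\subset\Omega_2$, and equal $1$ elsewhere.

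With probability at least $1-N^2/q-2e^{-N/8}$, each copy contains at least $N/4$ sample points, and no sample point in $\Omega_1$ is orthogonal to one in $\Omega_2$. Then each $g_E$ equals $1$ at all the sample points in one of the copies. Thus \eqref{eq:iso} holds with $\kappa=1/4$ already for $N=100$, whatever the value of $d$.

Now let $n\le d/2$ and $h_E\le g_E$. Given a sample of size $n$, choose $E$ uniformly among the subspaces that contain its points in $\Omega_1$. By linear invariance, $E$ is uniformly distributed and independent of the part of the sample in $\Omega_2$. Also, $P_n(h_E\IND_{\Omega_1})\le0$. Hence $\E\sup_E(P-P_n)h_E$ is at least the average over $E$ of $P(h_E\IND_{\Omega_1})$. The same holds for $\Omega_2$, and adding the two bounds gives
$$
\E\sup_E(Ph_E-P_nh_E)\ge\tfrac12\min_EPh_E .
$$
So no choice of minorants has deviations that are small compared with its means.

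\section{Some Examples}
\noindent{\bf Restricted eigenvalues.} Let $X$ be any isotropic random vector in $\R^d$, let $A$ be any countable subset of the unit sphere, and put $\lambda=\inf_{a\in A}P_N\inr{X,a}^2$. Theorem \ref{thm:main} with $b=0$ gives
$$
\E_m(1-\lambda)^+\ \sim\ \inf_{h_a\le\inr{\cdot,a}^2}\Bigl\{\sup_{a\in A}(1-Ph_a)+\E_m\sup_{a\in A}|R_Nh_a|\Bigr\}
$$
with absolute constants. No moments beyond the second are involved.

\vskip0.3cm
\noindent{\bf The one-sided law of large numbers.} Let $m=1$ and $b=0$, and recall that $\E\sup_g|R_Nh_g|$ is nonincreasing in $N$. By \eqref{eq:main}, $\E\sup_g(Pg-P_Ng)\to0$ if and only if for every $\theta>0$ there are minorants with $\sup_gP(g-h_g)\le\theta$ and $\lim_N\E\sup_g|R_Nh_g|\le\theta$. This is a criterion of the type found in \cite{VC}, valid for unbounded classes.

\vskip0.3cm
\noindent{\bf Bernoulli processes.} We shall prove Theorem \ref{thm:main} through a version for independent, non-identically distributed points (Theorem \ref{thm:indep}). Apply that version to random signs $X_i$ and the functions $t_i(x)=a_ix$, where $a$ ranges over a countable set $A\subset\R^N$ containing $0$. Put $a_i'=(u^t_i(1)-u^t_i(-1))/2$. Then $\sup_a\|a-a'\|_{\ell_1}$ and the gaussian width of $\{a'\}$ are both at most $C\E\sup_{a\in A}\sum_i\eps_ia_i$. Thus the result contains the Bednorz--Lata{\l}a theorem \cite{BL}, which is not used in the proof.

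\section{Proof of Theorem \ref{thm:main}} \label{sec:proof}
In this section $X_1,\dots,X_N$ are independent with laws $\mu_1,\dots,\mu_N$. An {\it array} is a sequence $t=(t_1,\dots,t_N)$ of real functions with $t_i\in L_1(\mu_i)$. It is {\it centred} if $\mu_it_i=0$ for every $i$. Set
$$
\|t\|_1=\sum_i\mu_i|t_i|,\qquad \|t\|_2^2=\sum_i\mu_it_i^2,\qquad \Phi_s(t)=\sum_i\mu_i\log\Bigl(1+\frac{t_i^2}{s^2}\Bigr).
$$
We use three random linear functionals:
$$
\Lambda_1(t)=\sum_i\bigl(t_i(X_i)-\mu_it_i\bigr),\qquad \Lambda_2(t)=\sum_i\eps_i\bigl(t_i(X_i)-\mu_it_i\bigr),
$$
and $\Lambda_3$, a jointly measurable isonormal gaussian process for $\|\cdot\|_2$. Since $e^x\le1+x+x^2$ on $[-1,1]$, each of $\pm\Lambda_1,\pm\Lambda_2,\pm\Lambda_3$ satisfies
\begin{equation} \label{eq:mgf}
\E\exp\Lambda(t)\le\exp\|t\|_2^2 \qquad\text{whenever } |t_i|\le1 \text{ for all } i.
\end{equation}

\begin{Theorem} \label{thm:indep}
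Let $T$ be a countable family of centred arrays, with repetitions allowed, that contains $0$. Let $b:T\to[0,\infty)$ satisfy $b(0)=0$, and suppose that $S=\E\sup_{t}(\Lambda_1(t)-b(t))$ is finite. Then there are decompositions $t=u^t+v^t$ for which, with an absolute constant $C_0$,
\begin{description}
\item{(1)} $\|v^t\|_1\le C_0(S+b(t))$ for every $t\in T$;
\item{(2)} $\E\sup_t\bigl(|\Lambda_l(u^t)|-C_0b(t)\bigr)\le C_0S$ for $l=1,2,3$;
\item{(3)} $\E\sup_t\bigl(\sum_i(v_i^t)^+(X_i)-C_0b(t)\bigr)\le C_0S$.
\end{description}
\end{Theorem}

The array $u^t$ will be the average output of a procedure that learns $t$ from auxiliary samples whose labels carry Cauchy noise. The use of Cauchy noise is due to Liu and Zadik \cite{LZ}, following \cite{Zad}. Step 1 below adapts their potential and their leave-one-out estimator. The point of the adaptation is that, with fresh samples and a one-sided potential, only the one-sided quantity $S$ enters. Step 2 replaces their prior, information--estimation inequality and minimax argument by a single reference law. Steps 3 and 4 combine a truncated chain, in the spirit of \cite{Tal}, with PAC-Bayesian chaining \cite{AB}.

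These steps control $v^t$ only in $L_1$. The next lemma provides the missing control on the sample. Like the contraction principle \cite{LT}, it is proved one coordinate at a time.

\begin{Lemma} \label{lem:positive}
For every finite family $T$ of arrays, not necessarily centred, and every $b:T\to\R$,
$$
\E\max_t\Bigl(\sum_it_i^+(X_i)-2\|t\|_1-2b(t)\Bigr)\le2\,\E\max_t\bigl(\Lambda_1(t)-b(t)\bigr).
$$
\end{Lemma}
\proof
Let $\delta_1,\dots,\delta_N$ be uniform on $\{0,1\}$, independent of each other and of the sample. We claim that for each $i$ and all real numbers $(A_t)$,
\begin{equation} \label{eq:one-step}
\E\max_t\bigl(A_t+\delta_it_i^+(X_i)-\mu_it_i^-\bigr)\le\E\max_t\bigl(A_t+\delta_it_i(X_i)\bigr).
\end{equation}
Let $t^0$ maximize $A_t-\mu_it_i^-$, and let $\hat t$ be a maximizer on the left-hand side. If $\delta_i\hat t_i^+(X_i)=0$, then $t^0$ is also a maximizer, and in that case we take $\hat t=t^0$. With this choice $\delta_i\hat t_i^-(X_i)\le\delta_i(t_i^0)^-(X_i)$ always, and $\hat t=t^0$ when $\delta_i=0$. Therefore
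$$
\E\,\delta_i\hat t_i^-(X_i)\le\tfrac12\mu_i(t_i^0)^-\le\E\,\mu_i\hat t_i^- .
$$
Evaluating the right-hand side of \eqref{eq:one-step} at $\hat t$ proves the claim.

Apply \eqref{eq:one-step} to each coordinate in turn, conditioning on the others. Since $\delta_i\mu_it_i\le\mu_it_i^+$,
\begin{align*}
\E\max_t\Bigl(\sum_i\delta_it_i^+(X_i)-\|t\|_1-b(t)\Bigr)
&\le\E\max_t\Bigl(\sum_i\bigl(\delta_it_i(X_i)-\mu_it_i^+\bigr)-b(t)\Bigr)\\
&\le\E\max_t\Bigl(\sum_i\delta_i\bigl(t_i(X_i)-\mu_it_i\bigr)-b(t)\Bigr).
\end{align*}
By Jensen's inequality, the last expression can only increase if every $\delta_i$ is replaced by $1$, and the first can only decrease if every $\delta_i$ is replaced by $1/2$.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:indep}.}
Assume first that $T$ is finite. Choose $s_0$ so large that, for every $t\in T$,
\begin{equation} \label{eq:s0}
s_0\Phi_{s_0}(t)+4\sum_i\mu_i\bigl(|t_i|\IND_{\{|t_i|>s_0/3\}}\bigr)\le S+b(t).
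\end{equation}
This is possible by dominated convergence, since $s\log(1+a^2/s^2)\le|a|$. (If $S+b(t)=0$, then $t=0$ almost everywhere.) Put $s_k=2^{-k}s_0$.

\vskip0.3cm
\noindent{\it Step 1: an estimator.} For a probability vector $\nu$ on $T$, write $t^\nu=\sum_t\nu_tt$ and $b(\nu)=\sum_t\nu_tb(t)$. For data $D=(x,y)\in\Omega^N\times\R^N$, let
$$
V(x,y)=\max_\nu\Bigl(\sum_i\min\{t_i^\nu(x_i),y_i\}-b(\nu)\Bigr).
$$
This function is concave in $y$. In each $y_i$ it is nondecreasing and $1$-Lipschitz, with slope $1$ near $-\infty$ and slope $0$ near $+\infty$. Hence $y_i\mapsto V(x,y)-y_i/2$ has a smallest maximizer. We regard this maximizer as a function of $x_i$ and denote it by $\zeta_i^D(x_i)$. The function $\zeta_i^D$ depends only on $(x_j,y_j)_{j\ne i}$, and $\zeta^D=(\zeta_i^D)_{i\le N}$ is an array.

Fix $t\in T$. Let $Z_1,\dots,Z_N$ be independent standard Cauchy variables, independent of $X=(X_i)$. Put $Y_i^s=t_i(X_i)+sZ_i$ and $D_s=(X,Y^s)$, and set
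$$
\psi(s)=V(X,Y^s)-\sum_i\min\{t_i(X_i),Y_i^s\}.
$$
Taking $\nu$ concentrated at $t$ gives $\psi(s)\ge-b(t)$. On the other hand, $\min\{a',y\}-\min\{a,y\}\le(a'-a)\IND_{\{y>a\}}$. So, with $\delta_i=\IND_{\{Z_i>0\}}$,
$$
\psi(s)\le\max_{t'\in T}\Bigl(\sum_i\delta_it_i'(X_i)-b(t')\Bigr)-\sum_i\delta_it_i(X_i).
$$
The arrays are centred, so Jensen's inequality yields
\begin{equation} \label{eq:range}
-b(t)\le\E\psi(s)\le S \qquad\text{for every } s>0.
\end{equation}

Let $\sigma\in[0,1]^N$ be a supergradient of $V(X,\cdot)$ at $Y^s$. Then
$$
\psi(s)-\psi(s/2)\ge\frac s2\sum_i\bigl(\sigma_iZ_i^++(1-\sigma_i)Z_i^-\bigr).
$$
We have $\sigma_i\ge1/2$ if $Y_i^s<\zeta_i^{D_s}(X_i)$, and $\sigma_i\le1/2$ if $Y_i^s>\zeta_i^{D_s}(X_i)$. Hence the $i$-th summand is at least $|Z_i|/2$ when $Z_i$ lies strictly between $0$ and $a_i=(\zeta_i^{D_s}-t_i)(X_i)/s$. The variable $a_i$ is independent of $Z_i$, and
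$$
\int_0^{|a|}\frac{z\,dz}{\pi(1+z^2)}=\frac{\log(1+a^2)}{2\pi}.
$$
Since the function $\zeta_i^{D_s}$ is also independent of $X_i$, it follows that
$$
\E\psi(s)-\E\psi(s/2)\ge\frac{s}{8\pi}\,\E\,\Phi_s(\zeta^{D_s}-t).
$$
Put $e_0=\Phi_{s_0}(t)$ and $e_k=\E\,\Phi_{s_k}(\zeta^{D_{s_k}}-t)$ for $k\ge1$. Summing over the scales, and using \eqref{eq:s0} and \eqref{eq:range},
\begin{equation} \label{eq:area}
\sum_{k\ge0}s_ke_k\le27\,(S+b(t)).
\end{equation}

\vskip0.3cm
\noindent{\it Step 2: a reference law.} On an auxiliary space, consider sequences of data sets $D^k=(X^k,Y^k)$, $k\ge1$. Write $\zeta^k=\zeta^{D^k}$ and $\zeta^0=0$. Let $(X^k,Z^k)$ be independent copies of $(X,Z)$, and define two laws by
$$
\mathbb{P}_t:\ \ Y_i^k=t_i(X_i^k)+s_kZ_i^k, \qquad\qquad
\mathbb{Q}:\ \ Y_i^k=\zeta_i^{k-1}(X_i^k)+s_kZ_i^k .
$$
Under $\mathbb{Q}$ the estimator generates its own labels, so $\mathbb{Q}$ does not depend on $t$.

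The Poisson formula in the half-plane gives $\E\log(1+(Z_1+a)^2)=\log(4+a^2)$. Thus the relative entropy between two Cauchy laws of scale $s$ whose centres differ by $a$ is $\log(1+a^2/4s^2)$. As $2s_k=s_{k-1}$, the chain rule shows that the laws of $(D^1,\dots,D^k)$ satisfy
\begin{equation} \label{eq:KL}
{\rm KL}(\mathbb{P}_t^k\,\|\,\mathbb{Q}^k)=\sum_{j<k}e_j .
\end{equation}

\vskip0.3cm
\noindent{\it Step 3: the decomposition.} Let $d^k$ be the array $\zeta^k-\zeta^{k-1}$, clipped point-wise to $[-s_k,s_k]$. It is a function of $(D^1,\dots,D^k)$ alone. With $\E_t$ denoting expectation under $\mathbb{P}_t$, define
$$
\tilde u^t=\sum_{k\ge1}\E_td^k .
$$
The series converges uniformly.

Fix the data, an index $i$ and a point $x$. Let $l\ge0$ be the first index with $|\zeta_i^l(x)-t_i(x)|>s_l/3$. No clipping occurs at $(i,x)$ for $1\le k<l$. Consequently, $|t_i(x)-\sum_kd_i^k(x)|$ is zero if $l=\infty$, is at most $s_{l-1}/3+2s_l\le3s_l$ if $1\le l<\infty$, and is at most $|t_i(x)|+s_0\le4|t_i(x)|$ if $l=0$. Integrating, and using \eqref{eq:s0} and \eqref{eq:area},
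\begin{equation} \label{eq:L1}
\|t-\tilde u^t\|_1\le S+b(t)+\frac{3}{\log(10/9)}\sum_{l\ge1}s_le_l\le c_1(S+b(t)).
\end{equation}
Here and below, $c_1$ and $c_2$ are absolute constants. Also, since $\min\{a^2,1\}\le2\log(1+a^2)$,
\begin{equation} \label{eq:L2}
\E_t\|d^k/s_k\|_2^2\le4e_k+16e_{k-1}.
\end{equation}

\vskip0.3cm
\noindent{\it Step 4: fluctuations.} Let $\Lambda$ be one of $\pm\Lambda_1,\pm\Lambda_2,\pm\Lambda_3$, independent of the auxiliary data, and put
$$
W_k=\E_{\mathbb{Q}}\exp\bigl(\Lambda(d^k/s_k)-\|d^k/s_k\|_2^2\bigr).
$$
This random variable does not depend on $t$, and $\E W_k\le1$ by \eqref{eq:mgf}. The variational formula for relative entropy gives
$$
\Lambda(\E_td^k)\le s_k\Bigl(\E_t\|d^k/s_k\|_2^2+{\rm KL}(\mathbb{P}_t^k\,\|\,\mathbb{Q}^k)+\log W_k\Bigr).
$$
Sum over $k$, using \eqref{eq:KL}, \eqref{eq:L2}, $\sum_{k>j}s_k=s_j$ and $\log W_k\le W_k-1$. This gives
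$$
\Lambda(\tilde u^t)\le13\sum_{j\ge0}s_je_j+\sum_{k\ge1}s_k(W_k-1).
$$
The last series is the same for all $t$ and has a nonpositive mean. By \eqref{eq:area},
\begin{equation} \label{eq:fluct}
\E\max_t\bigl(\Lambda(\tilde u^t)-c_2b(t)\bigr)\le c_2S .
\end{equation}

Set $u^t=\tilde u^t-\tilde u^0$ and $v^t=t-u^t$. Applying \eqref{eq:L1} to $t$ and to $0$ gives (1). Since $\E\Lambda(\tilde u^0)=0$, the bound \eqref{eq:fluct} also holds for $u^t$. The maximum in it is now nonnegative, because $u^0=0$. Adding the bounds for $\Lambda$ and $-\Lambda$ gives (2). Finally, $\Lambda_1(v^t)=\Lambda_1(t)-\Lambda_1(u^t)$, so
$$
\E\max_t\bigl(\Lambda_1(v^t)-(1+c_2)b(t)\bigr)\le(1+c_2)S .
$$
Lemma \ref{lem:positive}, applied to the family $(v^t)$ and combined with (1), gives (3).

\vskip0.3cm
\noindent{\it Step 5: countable families.} Condition (2) for $\Lambda_3$ confines $u^t$ to the $\|\cdot\|_2$-ball of radius $2C_0(S+b(t))$. The product of these balls is compact in the product of the weak topologies. For each finite subfamily containing $0$, conditions (1)--(3) define a nonempty subset of that product. The conditions are convex and norm-continuous in finitely many coordinates, so this subset is weakly closed. By compactness these subsets have a common point, and monotone convergence completes the proof.
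\endproof

\noindent{\bf Proof of Theorem \ref{thm:main}.}
Arrange $mN$ independent points with law $\mu$ in $m$ blocks of size $N$. For $g\in\cG$ and $j\le m$, let $t^{g,j}$ be the array with entries $(Pg-g)/N$ in block $j$ and $0$ elsewhere, and give it the offset $b(g)$. For this family, the number $S$ in Theorem \ref{thm:indep} is $\cS(b)$, which we may assume is finite.

Conditions (1)--(3) are convex. They are preserved by permutations of the blocks and of the indices inside each block. After averaging over these permutations, the entries of $u^{g,j}$ in block $j$ all equal $-u_g/N$, for a function $u_g$ that does not depend on $j$. Let $p_g$ and $w_g$ be the positive and negative parts of $g-Pg-u_g$. The entries of $v^{g,j}$ in block $j$ are then $(w_g-p_g)/N$. Discarding the other blocks in (1) and (3) gives (b) and (c) with constant $C_0$.

Each of $\Lambda_2$ and $\Lambda_3$ is a sum $\sum_l\Lambda^{(l)}$ of independent symmetric processes, one for each block. Its law is unchanged if the summands are multiplied by independent signs $\eps_l'$. Moreover, $|\Lambda^{(j)}(u)|\le\E_{\eps'}|\sum_l\eps_l'\Lambda^{(l)}(u)|$ for every array $u$. Hence (2) remains true with $\Lambda^{(j)}(u^{g,j})$ in place of $\Lambda(u^{g,j})$, and this is (a).

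For $h_g=g-p_g$ we have
$$
P(g-h_g)=Pp_g \qquad\text{and}\qquad |R_Nh_g|\le|R_Nu_g|+P_Nw_g+Pw_g .
$$
Thus $\cM(3C_0b)\le4C_0\cS(b)$ for every offset $b$. Together with \eqref{eq:easy}, this proves the theorem with $C=4C_0$.
\endproof

\section{Additional proofs} \label{sec:add}
\subsection{Proof of Theorem \ref{thm:convex}}
The danger comes from class members that are small in $L_2$ but not on the sample. We use duality to find a set $\Omega_0$ on which such functions do no harm, and which carries a fixed share of the norm of every large function.

By scaling, let $R=1$. We choose constants $0<\lambda,\rho<1$ and then $C_1$, in that order, and we require $C_1\ge12/\rho$, so that $r\le\rho/12$. Put
$$
\cK_1=\{f\in\cK:\|f\|_{L_2}=1\},\qquad \cV=\{v\in2\cK:\|v\|_{L_2}\le\rho\},\qquad \bar f=f\IND_{\{|f|\le B\}}.
$$
We write $\inr{\cdot,\cdot}_N$ and $|\cdot|_N$ for the normalized Euclidean structure on $\R^N$, and identify a function with the vector of its values on the sample.

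\vskip0.3cm
\noindent{\it Step 1: a dual certificate.} Fix $f\in\cK_1$. For $v\in\cV$, the function $f+v/2\rho$ lies in $(2/\rho)\cK$ and has norm between $1/2$ and $3/2$. By homogeneity, the hypothesis applies to it. With probability at least $3/4$ we have $P_N\IND_{\{|f|>B\}}\le4/B^2$. Hence, with probability at least $1/4$,
\begin{equation} \label{eq:far}
\inf_{v\in\cV}P_N(\bar f+v/2\rho)^2\ge\frac\kappa4-\frac94\cdot\frac4{B^2}=\frac\kappa8 .
\end{equation}
Under the alternative hypothesis, $P_N(f-\bar f)^2\le4L^pB^{2-p}$ with probability at least $3/4$. The triangle inequality then gives the same lower bound $\kappa/8$ for a sufficiently large $B=B(\kappa,p,L)\ge1$. The rest of the proof covers both cases.

Let $\omega\in\R^N$ be the point of least norm in the closure of the convex set $\{\bar f+v/2\rho:v\in\cV\}\subset\R^N$. It is equivariant under permutations of the sample, and $\inr{\omega,\bar f+v/2\rho}_N\ge|\omega|_N^2$ for all $v\in\cV$. Since $\cV=-\cV$,
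\begin{equation} \label{eq:cert}
0\le\frac1{2\rho}\sup_{v\in\cV}\inr{\omega,v}_N\le\inr{\omega,\bar f}_N-|\omega|_N^2\le\frac14P_N\bar f^2 .
\end{equation}
Set $\phi_f(x)=\E(\omega_1\,|\,X_1=x)$ and $a_f=\E|\omega|_N^2$. By \eqref{eq:far}, \eqref{eq:cert} and Jensen's inequality,
\begin{equation} \label{eq:a}
\kappa/32\le a_f\le1 \qquad\text{and}\qquad P\phi_f^2\le a_f\le P(\phi_f\bar f).
\end{equation}

\vskip0.3cm
\noindent{\it Step 2: passing to a larger sample.} Given $X_1,\dots,X_n$, form the vector $\omega$ for every subsample of size $N$. Let $\tilde\omega_i$ be the average of its coordinate at $X_i$ over the subsamples that contain $X_i$. Averaging \eqref{eq:cert} gives $\sup_{v\in\cV}\inr{\tilde\omega,v}_n\le(\rho/2)P_n\bar f^2$.

Conditionally on $X_i$, the variable $\tilde\omega_i$ is a U-statistic of order $N-1$ in $n-1$ points, with mean $\phi_f(X_i)$. Its variance is at most $(N-1)/(n-1)$ times that of its kernel \cite{Hoe}. Therefore $\E|\tilde\omega-\phi_f|_n^2\le N/n$. Put $\gamma=\lambda/4B$. Using $ab-\gamma b^2\le a^2/4\gamma$,
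$$
\E\sup_{v\in\cV}P_n(\phi_fv-\gamma v^2)\le\frac\rho2+\frac{N}{4\gamma n}.
$$
As $P|\phi_fv-\gamma v^2|\le2\rho$, Lemma \ref{lem:positive} and monotone convergence give
$$
\E\sup_{v\in\cV}P_n(\phi_fv-\gamma v^2)^+\le9\rho+\frac{2BN}{\lambda n}=:\Delta .
$$
Let $\Omega_f=\{|\phi_f|\ge\lambda\}$. On $\Omega_f\cap\{|v|\le2B\}$ we have $|\phi_fv|-\gamma v^2\ge\lambda|v|/2$. Applying the last estimate to both $v$ and $-v$,
\begin{equation} \label{eq:holes}
\E\sup_{v\in\cV}P_n\bigl(|v|\IND_{\{|v|\le2B\}}\IND_{\Omega_f}\bigr)\le4\Delta/\lambda .
\end{equation}

\vskip0.3cm
\noindent{\it Step 3: one set for the whole class.} Starting from the empty set, add sets $\Omega_f$ as long as one of them increases the measure of the union by at least $\lambda$. This produces a union $\Omega_0$ of at most $1/\lambda$ such sets, with $\mu(\Omega_f\setminus\Omega_0)<\lambda$ for every $f\in\cK_1$. By \eqref{eq:a},
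$$
a_f\le P(\phi_f\bar f)\le\sqrt{a_f}\,\|\bar f\IND_{\Omega_0}\|_{L_2}+B\sqrt\lambda+\lambda .
$$
Choose $\lambda$ so that $B\sqrt\lambda+\lambda\le\kappa/64$. Then
\begin{equation} \label{eq:mass}
P(\bar f^2\IND_{\Omega_0})\ge a_f/4\ge\kappa/128 \qquad\text{for every } f\in\cK_1.
\end{equation}

\vskip0.3cm
\noindent{\it Step 4: a net.} We use the volumetric argument behind Carl's inequality \cite{Carl}. Fix one sample of size $N$ on which the hypothesis holds, and let $\Gamma$ be evaluation on that sample. Put $\cK_0=\{f\in\cK:\|f\|_{L_2}\le1\}$ and $\beta=\rho/12$. The gauge of $\Gamma\cK_0$ is a seminorm on a space of dimension at most $N$. So $\Gamma\cK_0$ splits into at most $(1+2/\beta)^N\le(25/\rho)^N$ parts of diameter at most $2\beta$ in that seminorm.

If $f,f'\in\cK_1$ are mapped to the same part, then $\Gamma(f-f')=3\beta\Gamma f''$ for some $f''\in\cK_0$. The function $(f-f'-3\beta f'')/3$ belongs to $\cK$ and vanishes on the sample, so its norm is less than $r$. Hence $\|f-f'\|_{L_2}\le3\beta+3r\le\rho$, that is, $f-f'\in\cV$.

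\vskip0.3cm
\noindent{\it Step 5: the minorants.} Choose one representative in $\cK_1$ for each part that meets $\Gamma\cK_1$. For $f\in\cK_1$ with representative $f_0$, put $v=f-f_0$ and
$$
k_f=\bar f_0^{\,2}\,\IND_{\Omega_0},\qquad h_f=\min\{f^2,k_f\}.
$$
The inequality $h_f<k_f$ can hold only on $\Omega_0$, and only where $|f|<|f_0|\le B$. Therefore
$$
0\le k_f-h_f\le2B|v|\IND_{\{|v|\le2B\}}\IND_{\Omega_0}.
$$
By \eqref{eq:mass}, $Ph_f\ge\kappa/128-2B\rho$. There are at most $(25/\rho)^N$ functions $k_f$, each with values in $[0,B^2]$. Hoeffding's inequality and \eqref{eq:holes} give
$$
\E\sup_{f\in\cK_1}|P_nh_f-Ph_f|\le B^2\sqrt{\frac{N\log(50/\rho)}{n}}+2B\rho+\frac{8B\Delta}{\lambda^2}.
$$
Choose $\rho$ small and then $C_1$ large, so that $2B\rho\le\kappa/256$ and the right-hand side is at most $\theta$.
\endproof

\section{Concluding Remarks}
Corollary \ref{cor:ERM} determines the best remainder in \eqref{eq:basic}, an inequality that covers all approximate empirical minimizers at once. On a particular problem the exact minimizer may do better than \eqref{eq:basic} predicts \cite{BarMen}, and procedures other than ERM may do better still \cite{LM,BartlMen}. No minimax statement is claimed here.

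As in the two-sided theory, condition (c) of Theorem \ref{thm:main} still involves an empirical process. That process is nonnegative, however, and such processes are the subject of the theorem of Park and Pham \cite{PP}.

One case lies outside both of our theorems: a convex class with no moment equivalence, for which $P_Nf^2\ge\kappa\|f\|_{L_2}^2$ holds with a small $\kappa$ while \eqref{eq:iso} fails. We do not know whether concentrating minorants must exist in that case.

\end{document}
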